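\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}

\title{A Square-Root Law for the Hamming Distance of Adversarial Examples on Inputs with Independent Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Shamir, Safran, Ronen and Dunkelman asked what governs the number of coordinates an attacker must change to obtain a chosen decision from a neural network, and argued heuristically that it should not grow with the input dimension $n$. For arbitrary weights, the known bounds are the width $w$ of the first layer and the $O(\sqrt n)$ given by concentration of measure. We prove bounds of order roughly $\sqrt w$.

Assume that the input coordinates are independent, that a changed coordinate may take any real value, and that the target class has probability at least $p$. If each first-layer unit is rounded to $B$ bits, then $O\big(\sqrt{w(B+\log(w/p))\log(1/p)}\big)$ changes suffice for all but a $p$ fraction of the inputs. This holds for all $n$, all marginal distributions, all real weights and all later layers, and it is optimal up to a constant when $p\le 1/4$ and $\log(w/p)\lesssim B\le w/\log(1/p)$. In particular, $O(\sqrt{m\log m})$ changes reach any class of constant probability in any arrangement of $m$ hyperplanes. For Gaussian inputs no rounding is needed: $\sqrt{2w\ln(1/p)}$ changes suffice, and an attack of this order can be found in time $\mathrm{poly}(n,1/p)$ from the first layer and label queries. The main tool is a bounded differences inequality in which the number of variables is replaced by the information that the first layer retains.
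\end{abstract}

\section{Introduction}

Since the discovery of adversarial examples by Szegedy et al.~\cite{Szegedy}, a basic goal has been to explain their size without assuming anything about how the network was trained. Shamir, Safran, Ronen and Dunkelman~\cite{SSRD} took up this question for targeted attacks in the Hamming metric, where the attacker chooses the class, changes a few of the $n$ input coordinates, and may give them any real values. They considered two kinds of classifiers: labelled arrangements of $m$ hyperplanes, and deep networks with $m$ outputs. In both cases they argued that the number of changes need not grow with $n$. Their analysis of arrangements assumes random hyperplanes and an unproved independence heuristic, and their algorithm for networks is not guaranteed to reach its target.

Two bounds are known to hold for all weights. If the first layer computes $w$ linear forms, then $w$ changes suffice by linear algebra. If the coordinates are independent and the target class has probability $p$, then $O(\sqrt{n\log(1/p)})$ changes usually suffice by concentration of measure. The first bound ignores the randomness of the input. The second ignores the attacker's freedom to use large values.

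In this paper we combine these two resources, and show that the number of coordinates in the concentration bound can be replaced by the number of bits that pass through the first layer. The reason is that a narrow linear layer can hardly detect a typical change in a typical coordinate. Most such changes can be absorbed in the randomness of the other coordinates at no cost. The rare remaining cases are repaired by a single large change.

Our assumptions are that the coordinates are independent, that modified values are unrestricted (as in~\cite{SSRD}), and that the target class has probability at least $p$. Our main results are the following.
\begin{itemize}
\item For every arrangement of $m$ hyperplanes, $O(\sqrt{m\log(m/p)\log(1/p)})$ changes suffice for all but a $p$ fraction of the inputs (Theorem~\ref{thm:arr}). The coordinates may be discrete or heavy tailed, and the hyperplanes need not be in general position.
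\item For every network whose $w$ first-layer units are rounded to $B$ bits, the corresponding bound is $O(\sqrt{w(B+\log(w/p))\log(1/p)})$ (Theorem~\ref{thm:bits}).
\item Without rounding, the bound is $\sqrt{2w\ln(1/p)}$ for Gaussian inputs, where $w$ is now the rank of the first layer. Coordinates with bounded density and variance cost an extra factor $O(\sqrt{\log(en/w)})$ (Theorem~\ref{thm:real}).
\item For Gaussian inputs the attack can be found efficiently, and the number of moves can be traded against their magnitude (Theorem~\ref{thm:alg}).
\end{itemize}
Section~\ref{sec:lower} gives lower bounds. They show that the dependence on $B$ is real, and that for Gaussian inputs the best robustness attainable with \emph{any given} first layer of rank $w$ is $\sqrt w$ up to a factor $O(\log n)$.

As an illustration, take a network of any depth whose first layer has $256$ units, and a class which receives a tenth of all Gaussian inputs. On average, fewer than $18$ changes move an input into this class, whether $n$ is a thousand or a billion. Our bounds improve on the classical one only when the first layer compresses its input.

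\subsection{Related Work}

The bound $O(\sqrt{n\log(1/p)})$ follows from McDiarmid's inequality~\cite{McD}. Concentration of this kind was applied to sparse adversarial examples by Shafahi et al.~\cite{Shafahi} and by Mahloujifar et al.~\cite{MDM}, and Etesami et al.~\cite{EMM} made it algorithmic. Delgosha et al.~\cite{DHP} showed that truncation withstands nearly $\sqrt n$ unbounded changes in a model with independent noise. Targeted Euclidean attacks were recently studied through concentration in~\cite{Goradel}. Other explanations assume random weights~\cite{DS,BBC,DM} or locally regular decision boundaries~\cite{DGG}. We know of no earlier bound for arbitrary weights which improves on the order of $\min\{w,\sqrt{n\log(1/p)}\}$.

Our proofs borrow several ideas. Controlling the effect of one step of a random walk by an entropy increment is a method from the theory of harmonic functions~\cite{KV,BDKY}. Lemma~\ref{lem:structure} is an inverse Littlewood--Offord statement in the spirit of Arak~\cite{Arak} and of Tao and Vu~\cite{TV}. We prove it with a lattice inequality of Regev and Stephens-Davidowitz~\cite{RSD}, which Price~\cite{Price} had applied to random walks on abelian groups. The Gaussian case uses the entropy form of the Brascamp--Lieb inequality~\cite{Barthe,CC}. Closely related entropy contraction estimates for Gibbs samplers appear in~\cite{ALZ}.

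\section{Targeted Attacks on Arbitrary Hyperplane Arrangements}
\label{sec:arr}

Throughout, $X=(X_1,\dots,X_n)$ has independent real coordinates, $0<p\le1/2$, and $c,C$ denote positive absolute constants. All classes and classifiers are Borel. We say that $x$ \emph{reaches $A$ with $k$ changes} if some point of $A$ differs from $x$ in at most $k$ coordinates. Entropies are measured in nats.

We begin with the first model of~\cite{SSRD}. An $m\times n$ matrix $W$ and a vector $\theta$ divide $\R^n$ into cells according to the signs (positive, negative or zero) of the entries of $Wx-\theta$. A class is any union of cells.

\begin{theorem}\label{thm:arr}
Let $A$ be a union of cells in an arrangement of $m$ hyperplanes, with $\Pr[X\in A]\ge p$. With probability at least $1-p$, the point $X$ reaches $A$ with $C\sqrt{m\ln(m/p)\ln(1/p)}$ changes.
\end{theorem}

We derive this from a statement about approximating linear forms. The quantity $H$ below is essentially the sum of their min-entropies at the required resolutions.

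\begin{theorem}\label{thm:main}
Let $W$ be a real $w\times n$ matrix. For each $j\le w$, let $\theta_j\in\R$, $\delta_j\ge0$ and $q_j>0$ satisfy $\Pr[\,|(WX)_j-\theta_j|\le\delta_j]\ge q_j$, and put
\[
H=\sum_{j=1}^w\ln(e/q_j).
\]
Let $A\subseteq\R^n$ satisfy $\Pr[X\in A]\ge p$. With probability at least $1-p$ there are a point $x'$ which differs from $X$ in at most $C\sqrt{H\ln(1/p)}$ coordinates, and a point $y\in A$, such that $|(Wx')_j-(Wy)_j|\le\delta_j/2$ for all $j$.
\end{theorem}

\begin{proof}[of Theorem~\ref{thm:arr}]
Put $S_j(x)=(Wx)_j-\theta_j$ and $q=p/(2m)$. Let $\delta_j$ be the smallest $\delta\ge0$ with $\Pr[|S_j(X)|\le\delta]\ge q$. Then $\Pr[|S_j(X)|<\delta_j]\le q$, so the set
\[
A'=\{y\in A:\ |S_j(y)|\ge\delta_j\text{ for all }j\}
\]
has probability at least $p/2$. Apply Theorem~\ref{thm:main} to $A'$, with $H=m\ln(2em/p)$. If $\delta_j>0$, then $S_j(x')$ and $S_j(y)$ have the same sign. If $\delta_j=0$, they are equal. Hence $x'$ lies in the cell of $y$. \qed
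\end{proof}

The proof of Theorem~\ref{thm:main} has two parts. We first bound the fluctuations of the distance to the target by a mutual information. This information can be infinite even when $H$ is small, so we then show that it becomes $O(H)$ once a few exceptional coordinates are revealed.

\subsection{Bounded Differences and Information}

Let $a_1,\dots,a_n$ be the columns of $W$. For a nonempty $\sigma$-compact set $D\subseteq\R^w$, define
\begin{equation}\label{eq:phi}
\varphi(y)=\min\big\{w,\ \min\{\|d\|_0:\ y+Wd\in D\}\big\},\qquad
\varphi_i(y)=\min_{t\in\R}\varphi(y+ta_i).
\end{equation}
The sublevel sets of these functions are $\sigma$-compact, so the functions are Borel. On each line parallel to $a_i$, the function $\varphi_i$ is constant and $0\le\varphi-\varphi_i\le1$.

Given sets $T_i\subseteq\R$ of \emph{ordinary} values, let $F_i=*$ if $X_i\in T_i$, and $F_i=X_i$ otherwise. Thus $F=(F_1,\dots,F_n)$ records the positions and values of the exceptional coordinates.

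\begin{lemma}\label{lem:info}
Let $U$ be a random vector in $\R^w$ independent of $X$, and put
\[
\psi(x)=\E\,\varphi(Wx+U),\qquad
V=\sum_i\Pr[X_i\notin T_i]+\tfrac12\,I(X;WX+U\mid F).
\]
Then $\E\exp\big(\lambda(\psi(X)-\E\psi(X))\big)\le\exp(\lambda^2V)$ for $|\lambda|\le1$.
\end{lemma}

\begin{proof}
Let $Z_i=U+\sum_{l\ge i}X_la_l$. By the chain rule and independence,
\[
I(X;WX+U\mid F)=\sum_iI_i,\qquad I_i=I(X_i;Z_i\mid F_i,\dots,F_n).
\]
Reveal $X_1,\dots,X_n$ in order. Given the first $i-1$ values, put $y=\sum_{l<i}X_la_l$ and $v(t)=\E\,\varphi(y+ta_i+Z_{i+1})$. The $i$-th increment of the Doob martingale of $\psi(X)$ is $v(X_i)-\E v(X_i)$. It has absolute value at most $1$, because any two values of $v$ differ by at most $1$. Its variance is
\[
\Var\big(\E[v(X_i)\mid F_i]\big)+\E\big(v(X_i)-\E[v(X_i)\mid F_i]\big)^2 .
\]
The first term is at most $\Pr[X_i\notin T_i]$, since the conditional expectation is constant on the event $X_i\in T_i$ and varies by at most $1$ overall.

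For the second term, let $P$ be the conditional law of $Z_i$ given $X_i,F_{i+1},\dots,F_n$, and let $Q$ be its conditional law given $F_i,\dots,F_n$. Then $v(X_i)-\E[v(X_i)\mid F_i]$ is the average over $F_{i+1},\dots,F_n$ of
\[
\int\varphi(y+z)\,(P-Q)(dz)=\int(\varphi-\varphi_i)(y+z)\,(P-Q)(dz).
\]
The equality holds because $\varphi_i(y+Z_i)=\varphi_i(y+Z_{i+1})$ does not involve $X_i$. The right-hand side is bounded in absolute value by the total variation distance between $P$ and $Q$. By the inequalities of Jensen and Pinsker, the second term is at most $\frac12\E\,\mathrm{KL}(P\|Q)=I_i/2$.

The variance bound $\Pr[X_i\notin T_i]+I_i/2$ does not depend on the revealed values. Applying $e^t\le1+t+t^2$, valid for $|t|\le1$, to each increment finishes the proof. \qed
\end{proof}

We will use such estimates in the following standard form.

\begin{lemma}\label{lem:tail}
Let $\Psi\ge0$ satisfy $\E e^{\lambda(\Psi-\E\Psi)}\le e^{\lambda^2V}$ for $|\lambda|\le1$. If $b>0$ and $\Pr[\Psi=0]\ge e^{-b}$, then $\Pr[\Psi>4\sqrt{Vb}+2b]\le e^{-b}$.
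\end{lemma}

\begin{proof}
Take $\lambda=\min\{1,\sqrt{b/V}\}$ and $t=\lambda V+b/\lambda\le2\sqrt{Vb}+b$. From $e^{-b}\le\E e^{-\lambda\Psi}\le e^{\lambda^2V-\lambda\E\Psi}$ we get $\E\Psi\le t$. Markov's inequality gives $\Pr[\Psi>\E\Psi+t]\le e^{\lambda^2V-\lambda t}=e^{-b}$. \qed
\end{proof}

\subsection{The Structure of a Concentrated Sum}

A sum of independent variables can fall in a short interval with noticeable probability because its terms are small, because they are usually constant, or because they have arithmetic structure. The next lemma handles all these cases together. It constructs a substitute $f$ for the function $x^2/\delta^2$, with respect to which the terms have small total variance after truncation.

We need the following theorem of Regev and Stephens-Davidowitz~\cite{RSD}. For a lattice $\Lambda$ in a Euclidean space, the function $G(x)=\sum_{v\in\Lambda}e^{-|x+v|^2}$ satisfies
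\begin{equation}\label{eq:rsd}
G(x)^2G(y)^2\le G(0)^2\,G(x+y)\,G(x-y)\qquad\text{for all }x,y.
\end{equation}
The lattice need not have full rank, since the components of $x$ and $y$ orthogonal to it contribute equally to both sides.

\begin{lemma}\label{lem:structure}
Let $\xi_1,\dots,\xi_n$ be independent real random variables which satisfy $\Pr[|\sum_i\xi_i-\theta|\le\delta]\ge q$, where $\delta,q>0$. Put $L=\ln(e/q)$. There are a continuous even function $f\ge0$ on $\R$ and numbers $t_1,\dots,t_n$ such that
\begin{enumerate}
\item[(i)] $f(x+y)+f(x-y)\le2f(x)+2f(y)$ and $f(x)\le x^2/\delta^2$ for all $x,y$;
\item[(ii)] $\int e^{-f(x)}dx\le\delta e^{CL}$;
\item[(iii)] $\sum_i\E\min\{1,f(\xi_i-t_i)\}\le CL$.
\end{enumerate}
\end{lemma}

\begin{proof}
By scaling, assume $\delta=1$. Let $\Delta_i=\xi_i-\xi_i'$, where $\xi'$ is an independent copy of $\xi$. Let $z_1,\dots,z_n$ be independent random integers, independent of $\xi$ and $\xi'$, with $\Pr[z_i=z]$ proportional to $e^{-z^2}$. Direct evaluation gives $\E z_i^2<1$ and $\Pr[|z_i|=1]>0.41$. Averaging over the $z_l$ only, define the random functions
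\[
G_i(x)=\E_z\exp\Big(-\Big(x+\sum_{l\le i}z_l\Delta_l\Big)^2\Big),\qquad
f_i(x)=\ln\frac{G_i(0)}{G_i(x)} .
\]
We will take $f=f_n$ for a suitable outcome of $\Delta_1,\dots,\Delta_n$.

Up to a constant factor, $G_i(x)$ is the Gaussian sum of the lattice $\{(z,\sum_{l\le i}z_l\Delta_l):z\in\mathbb Z^i\}$ at the point $(0,x)$. Hence $G_i$ satisfies~\eqref{eq:rsd}, which is the first inequality of (i) for $f_i$. Taking $y=x$ in~\eqref{eq:rsd} shows that the finite number $M=\sup G_i/G_i(0)$ satisfies $M^4\le M$, and so $f_i\ge0$. The arithmetic-geometric mean inequality and~\eqref{eq:rsd} also give
\[
\tfrac12\big(G_{i-1}(x+y)+G_{i-1}(x-y)\big)\ge G_{i-1}(x)\,G_{i-1}(y)/G_{i-1}(0).
\]
Substituting $y=z_i\Delta_i$ and averaging over $z_i$ yields $G_i(x)\ge G_{i-1}(x)G_i(0)/G_{i-1}(0)$. Therefore
\begin{equation}\label{eq:mono}
f_n(x)\le f_{n-1}(x)\le\dots\le f_0(x)=x^2 ,
\end{equation}
and (i) holds for every outcome.

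Next we bound $G_n(0)$ in two ways. Since $0.41(1-1/e)>1/4$,
\[
\frac{G_i(0)}{G_{i-1}(0)}=\E_{z_i}e^{-f_{i-1}(z_i\Delta_i)}\le1-\tfrac14\min\{1,f_{i-1}(\Delta_i)\}.
\]
Put $s_i=\E[\min\{1,f_{i-1}(\Delta_i)\}\mid\Delta_1,\dots,\Delta_{i-1}]$ and $s=\sum_is_i$. The sequence $G_i(0)\exp(\frac14\sum_{l\le i}s_l)$ is a supermartingale which starts at $1$, so
\begin{equation}\label{eq:super}
\E\big[G_n(0)\,e^{s/4}\big]\le1 .
\end{equation}
In the other direction, $e^{-x^2}=\E\cos(\omega x)$ for $\omega\sim N(0,2)$. For an integer $z$ we have $1-\cos zt\le z^2(1-\cos t)$. Hence for each fixed $\omega$,
\[
\E\cos(\omega z_i\Delta_i)\ge\E\cos(\omega\Delta_i)=\big|\E e^{\sqrt{-1}\,\omega\xi_i}\big|^2\ge0 .
\]
Multiplying over $i$ and averaging over $\omega$ gives
\[
\E\,G_n(0)\ge\E\exp\Big(-\Big(\sum_i\Delta_i\Big)^2\Big)\ge q^2e^{-4}=:\alpha .
\]

The outcomes with $G_n(0)<\alpha/3$ contribute at most $\alpha/3$ to $\E\,G_n(0)$. By~\eqref{eq:super}, so do the outcomes with $e^{s/4}>3/\alpha$. We can thus fix an outcome with $G_n(0)\ge\alpha/3$ and $s\le4\ln(3/\alpha)$, and let $f=f_n$. Then $\int e^{-f}=\sqrt\pi/G_n(0)$, which proves (ii). By~\eqref{eq:mono}, fresh copies of $\xi_i$ and $\xi_i'$ satisfy $\E\min\{1,f(\xi_i-\xi_i')\}\le s_i$. Fixing a suitable value $t_i$ of $\xi_i'$ proves (iii). \qed
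\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Assume first that all $\delta_j$ are positive. Apply Lemma~\ref{lem:structure} to the terms $W_{ji}X_i$ of each row $j$. Write $L_j=\ln(e/q_j)$, and denote the resulting function and numbers by $f^{(j)}$ and $t_{ji}$. Define
\[
T_i=\{x\in\R:\ f^{(j)}(W_{ji}x-t_{ji})\le1\text{ for all }j\}.
\]
By (iii), $\sum_i\Pr[X_i\notin T_i]\le CH$. Let $U$ be uniform in the box $K=\prod_j[-\delta_j/4,\delta_j/4]$, and put
\[
\eta_{ji}=(W_{ji}X_i-t_{ji})\,\mathbf 1[X_i\in T_i],\qquad R_j=\sum_i\eta_{ji}.
\]
The vector $WX-R$ is a function of $F$, and $F$ is a function of $X$. Since the $U_j$ are independent,
\[
I(X;WX+U\mid F)=I(X;R+U\mid F)\le I(X;R+U)\le\sum_jI(R_j;R_j+U_j).
\]

Fix $j$, write $f=f^{(j)}$, and let primes denote an independent copy. The mutual information $I(R_j;R_j+U_j)$ is at most the mean relative entropy of the conditional law of $R_j+U_j$ with respect to any fixed density. Use the density proportional to $e^{-f(\,\cdot\,-R_j')}$ and average over $R_j'$. This gives
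\[
I(R_j;R_j+U_j)\le\E f(R_j-R_j'+U_j)+\ln\Big(\frac2{\delta_j}\int e^{-f}\Big).
\]
The last term is at most $CL_j$ by (ii). By (i), $\E f(Z+\zeta)\le\E f(Z)+\E f(\zeta)$ whenever $\zeta$ is symmetric and independent of $Z$. Applying this successively to $\zeta=\eta_{ji}-\eta_{ji}'$, and then using (i) and (iii), we obtain
\[
\E f(R_j-R_j'+U_j)\le1+\sum_i\E f(\eta_{ji}-\eta'_{ji})\le1+4\sum_i\E f(\eta_{ji})\le CL_j .
\]
Thus the quantity $V$ in Lemma~\ref{lem:info} is at most $CH$.

Choose a compact $A_0\subseteq A$ of probability at least $p/2$. Let $D=WA_0+K$ in~\eqref{eq:phi}, and put $b=\ln(2/p)$ and $k=C\sqrt{Hb}$ with $C$ large. If $k\ge w$ there is nothing to prove, because every vector in the range of $W$ is a combination of at most $w$ columns. So assume $k<w$. Since $w\le H$, this implies $b\le H$.

The function $\psi$ vanishes on $A_0$. By Lemmas~\ref{lem:info} and~\ref{lem:tail}, $\psi(X)\le k$ with probability at least $1-p/2$. In that case some $u\in K$ has $\varphi(WX+u)\le k$. This means that $W(X+d)+u=Wy+u'$ for some $y\in A_0$, $u'\in K$ and $\|d\|_0\le k$, and we take $x'=X+d$.

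Finally, if some $\delta_j$ vanish, replace them by $\varepsilon>0$, keeping the same $H$, $k$ and $A_0$. The set of inputs for which the conclusion holds with $y\in A_0$ shrinks as $\varepsilon\downarrow0$. There are finitely many supports for $d$, and the sum of a compact set and a subspace is closed. Hence the intersection of these sets is the corresponding set for $\varepsilon=0$, and it too has probability at least $1-p/2$. \qed

\section{Targeted Attacks on Deep Neural Networks}
\label{sec:dnn}

We now consider classifiers of the form $x\mapsto g(Wx)$. Here $W$ is the weight matrix of the first layer. The function $g$ includes its biases and activations, all later layers, and the rule which selects the label.

\subsection{Networks with a Rounded First Layer}

We say that the first layer has \emph{$w$ units of $B$ bits} if $W$ has $w$ rows, each row comes with a partition of $\R$ into at most $2^B$ intervals (single points are allowed), and $g(y)$ depends only on which intervals contain $y_1,\dots,y_w$. For example, this holds if each linear form is passed through a ReLU and then rounded monotonically to a $B$-bit format. The weights are arbitrary real numbers.

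\begin{theorem}\label{thm:bits}
Suppose that the first layer has $w$ units of $B$ bits, and let $A$ be a class with $\Pr[X\in A]\ge p$. With probability at least $1-p$, the point $X$ reaches $A$ with
\[
C\sqrt{w\,\big(B+\ln(w/p)\big)\ln(1/p)}
\]
changes.
\end{theorem}

\begin{proof}
Let $\Theta_j$ be a nonempty set of at most $2^B$ points which contains the finite endpoints of the intervals of row $j$. Let $S_j(x)$ be the distance from $(Wx)_j$ to $\Theta_j$. Define $q=p/(2w)$, $\delta_j$ and $A'$ from these $S_j$ as in the proof of Theorem~\ref{thm:arr}. Some $\theta_j\in\Theta_j$ satisfies $\Pr[|(WX)_j-\theta_j|\le\delta_j]\ge q2^{-B}$. Theorem~\ref{thm:main} therefore applies to $A'$ with $H=w\ln(2^Be/q)$. Since $S_j(y)\ge\delta_j$ for $y\in A'$, the numbers $(Wx')_j$ and $(Wy)_j$ lie in the same interval for every $j$. \qed
\end{proof}

\subsection{Networks with Exact Arithmetic}

For continuous inputs no rounding is needed, and the width can be replaced by the rank.

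\begin{theorem}\label{thm:real}
Let $W$ have rank $w\ge1$, let $g$ be arbitrary, and let $A$ be a class with $\Pr[X\in A]\ge p$.
\begin{enumerate}
\item[(a)] If the $X_i$ are nondegenerate Gaussians, then the expected number of changes needed to reach $A$ is at most $\sqrt{w\ln(1/p)/2}$. With probability at least $1-p$, at most $\sqrt{2w\ln(1/p)}$ are needed.
\item[(b)] If each $X_i$ has finite standard deviation $\sigma_i$ and a density bounded by $\kappa/\sigma_i$, then with probability at least $1-p$ at most $C\sqrt{w\ln(10\kappa n/w)\ln(1/p)}$ changes are needed.
\end{enumerate}
\end{theorem}

\begin{proof}
Shifting and rescaling coordinates preserves the Hamming distance, so we may assume that they have mean $0$ and variance $1$. After absorbing a linear map into $g$, we may assume that $W$ has $w$ orthonormal rows. Define $\varphi$ by~\eqref{eq:phi}, where $D$ is a $\sigma$-compact set on which $g$ takes the target label and $\Pr[WX\in D]\ge p$. Since $W$ is onto, the cap $w$ in~\eqref{eq:phi} has no effect.

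(a) Here $WX$ has the standard Gaussian law $\gamma$ on $\R^w$. Discard zero columns, and put $c_i=|a_i|^2$ and $u_i=a_i/|a_i|$. Then $\sum_ic_iu_iu_i^T=I$ and $\sum_ic_i=w$. Write $\Ent f=\int f\ln f\,d\gamma-\int f\,d\gamma\,\ln\int f\,d\gamma$. Let $E_if$ be the Gaussian average of $f$ along direction $u_i$. Then $\Ent_if:=\Ent f-\Ent E_if$ is the mean entropy of $f$ on lines parallel to $u_i$.

The geometric Brascamp--Lieb inequality in entropy form~\cite{Barthe,CC} states the following. If orthogonal projections $P_i$ and weights $\lambda_i\ge0$ satisfy $\sum_i\lambda_iP_i=I$, then every probability measure $\nu$ satisfies $\sum_i\lambda_i\,\mathrm{KL}(P_i\nu\|P_i\gamma)\le\mathrm{KL}(\nu\|\gamma)$. Taking $P_i=I-u_iu_i^T$ and $\lambda_i=c_i/(w-1)$ gives
\begin{equation}\label{eq:tensor}
\Ent f\le\sum_ic_i\Ent_if .
\end{equation}
For $w=1$ this is trivial.

On each line parallel to $u_i$, the values of $\varphi$ lie in an interval of length $1$. Hence $\Ent_ie^{\lambda\varphi}\le\frac{\lambda^2}8\int e^{\lambda\varphi}d\gamma$, and Herbst's argument (see~\cite[Section 6.1]{BLM} for both steps) turns~\eqref{eq:tensor} into
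\begin{equation}\label{eq:subg}
\int e^{\lambda(\varphi-\int\varphi\,d\gamma)}\,d\gamma\le e^{w\lambda^2/8}\qquad(\lambda\in\R).
\end{equation}
Both claims follow from the proof of Lemma~\ref{lem:tail}, with $V=w/8$, $b=\ln(1/p)$ and $\lambda=\sqrt{b/V}$.

(b) By the Cauchy--Binet formula, the squares of the $w\times w$ minors of $W$ sum to $1$. So some set $S$ of $w$ columns has $|\det W_S|\ge(en/w)^{-w/2}$. We use $U=W_SX_S$ as the noise. Writing $h$ for differential entropy, we have $h(WX)\le\frac w2\ln(2\pi e)$ and $h(X_i)\ge-\ln\kappa$. Hence
\[
I(X_{S^c};WX)=h(WX)-h(U)\le\tfrac w2\ln(2\pi e^2\kappa^2n/w)\le w\ln(10\kappa n/w).
\]
Apply Lemma~\ref{lem:info} with all $T_i=\R$ and with the coordinates in $S$ replaced by zero. It controls $\E[\varphi(WX)\mid X_{S^c}]$. Given $X_{S^c}$, the variable $\varphi(WX)$ is a function of $w$ independent variables with differences at most $1$. By McDiarmid's argument it contributes a further factor $e^{w\lambda^2/8}$ to the moment generating function.

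Since $\kappa\ge1/\sqrt{12}$ for every density, $\ln(10\kappa n/w)\ge1$. So Lemma~\ref{lem:tail} applies to $\varphi(WX)$ with $V=w\ln(10\kappa n/w)$. Its term $2b$ can be absorbed because $\varphi\le w\le V$. \qed
\end{proof}

The attack proposed in~\cite{SSRD} aims to copy the entire output vector of another input. Our bounds do this to any finite precision.

\begin{corollary}\label{cor:vector}
In the setting of Theorem~\ref{thm:real}(a), suppose that $g$ outputs $m$ scores of $r$ bits each. Let $X'$ be an independent copy of $X$, and let $0<\varepsilon\le1/2$. With probability at least $1-2\varepsilon$, changing $\sqrt{2w\ln(2^{mr}/\varepsilon)}$ coordinates of $X$ suffices to produce the output of $X'$.
\end{corollary}

\begin{proof}
The outputs of probability less than $p=\varepsilon2^{-mr}$ have total probability at most $\varepsilon$. Apply the theorem to each of the others. \qed
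\end{proof}

For fixed $r$ and $\varepsilon$ this is $O(\sqrt{mw})$, the geometric mean of the value $m$ predicted in~\cite{SSRD} and the trivial bound $w$. The next corollary turns Euclidean attacks into sparse ones. It assumes nothing about the data other than additive sensor noise.

\begin{corollary}
Let $W$ have rank $w$, let $x_0,x_1\in\R^n$ and $\sigma>0$, and let $Z$ be standard Gaussian in $\R^n$. If $x_1+\sigma Z$ lies in a class $A$ with probability at least $1/2$, then the expected number of changes needed to move $x_0+\sigma Z$ into $A$ is at most $\sqrt w\,(1+|x_1-x_0|/(2\sigma))$.
\end{corollary}

\begin{proof}
Normalize so that $W(x_1+\sigma Z)$ has law $\gamma$. Then $\int\varphi\,d\gamma\le\sqrt w$. The law $\nu$ of $W(x_0+\sigma Z)$ has $\mathrm{KL}(\nu\|\gamma)\le|x_1-x_0|^2/(2\sigma^2)$. By~\eqref{eq:subg} and the variational formula for relative entropy, $\int\varphi\,d\nu-\int\varphi\,d\gamma\le\sqrt{w\,\mathrm{KL}(\nu\|\gamma)/2}$. \qed
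\end{proof}

\subsection{An Efficient Algorithm}

A \emph{move of size $t$} adds $\pm t$ to one coordinate, and a coordinate may be moved more than once. The authors of~\cite{SSRD} asked how the number of changes trades against their magnitude. The next theorem gives such a tradeoff for moves. Running time counts arithmetic operations on reals, random samples and label queries.

\begin{theorem}\label{thm:alg}
Let $X$ be standard Gaussian, let $W$ have rank $w\ge1$, and let $A$ be a class of $g(Wx)$ with probability at least $p$. There is a randomized algorithm which is given $X$, $W$, $p$, a bound $\beta\in[1,\infty]$ and label queries, runs in time $\mathrm{poly}(n,1/p)$, and with probability at least $0.99$ moves $X$ into $A$ using at most
\[
C\sqrt{\Big(w+\frac{n\ln(n/p)}{\beta^2}\Big)\ln(1/p)}
\]
moves, each of size at most $\beta$. If $x'$ is its output, then the law of $Wx'$ is within total variation distance $0.01$ of the law of $WX$ conditioned on $X\in A$.
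\end{theorem}

We keep the notation of the proof of Theorem~\ref{thm:real}(a), except that $D\subseteq\R^w$ is now the whole set on which $g$ takes the target label. Membership of $z$ in $D$ is tested by querying the input $W^Tz$. For a large constant $C_0$, put
\[
s=\frac{\beta}{C_0\sqrt{\ln(n/p)}},\qquad \rho_i=\sqrt{1-\min\{1,s^2c_i\}},\qquad r_i=\frac{c_i}{1-\rho_i^2},\qquad R=\sum_ir_i .
\]
Since $r_i=\max\{c_i,s^{-2}\}$, we have $1\le R\le w+n/s^2$. Let $K_i$ be the Markov kernel which replaces the component $\xi=\langle y,u_i\rangle$ of $y$ by $\rho_i\xi+\sqrt{1-\rho_i^2}\,\zeta$, for a fresh standard Gaussian $\zeta$. The walk $K=\sum_i(r_i/R)K_i$ is reversible with respect to $\gamma$.

Following this walk until it mixes would cost about $R$ moves or more. Algorithm~\ref{alg} saves a square root by cancelling opposite moves against each other. It uses $\varepsilon=1/400$, $T=\lceil R\ln(1/(p\varepsilon^2))\rceil$ and $N=\lceil(2T/(p\varepsilon))^2\rceil$.

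\begin{algorithm}[ht]
\caption{Sparse targeted attack}\label{alg}
\begin{algorithmic}[1]
\STATE Set $x\leftarrow X$ and $y\leftarrow WX$.
\FOR{$t=T,\dots,1$}
\STATE Draw independent one-step proposals $y_1,\dots,y_N$ from $K(y,\cdot)$.
\STATE For each $z$ among $y,y_1,\dots,y_N$, run $N$ independent walks of $t-1$ steps from $z$, and let $\hat h(z)$ be the fraction which end in $D$.
\STATE Select $l$ with probability $(\hat h(y_l)-\hat h(y))_+/\sum_{l'}\hat h(y_{l'})$. With the remaining probability, or if the denominator is zero, select nothing.
\STATE If $l$ was selected and proposed as $y_l=y+\tau a_i$, set $x_i\leftarrow x_i+\tau$ and $y\leftarrow y_l$.
\ENDFOR
\STATE Output $x$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[of Theorem~\ref{thm:alg}]
The running time is polynomial, because $T$ and $N$ are polynomial in $n/p$. Let $h_t=K^t\mathbf 1_D$, $f_t=h_t/\gamma(D)$ and $e_t=\Ent f_t$, so that $e_0\le\ln(1/p)$.

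\emph{Entropy decay.} The one-dimensional Gaussian logarithmic Sobolev inequality gives $\Ent_iK_if\le\rho_i^2\Ent_if$. Since $E_iK_i=E_i$, it follows that $\Ent f-\Ent K_if\ge(1-\rho_i^2)\Ent_if$. By convexity and~\eqref{eq:tensor},
\begin{equation}\label{eq:decay}
e_t-e_{t+1}\ge\sum_i\frac{r_i}R\big(\Ent f_t-\Ent K_if_t\big)\ge\frac{e_t}R .
\end{equation}
Thus $e_t\le e_0\exp(-t/R)$. By Pinsker's inequality, $f_T\gamma$ is within total variation distance $\varepsilon$ of $\gamma$.

\emph{An ideal process.} Start from the law $f_T\gamma$. At step $t$, jump from $y$ according to the measure
\[
K(y,dy')\,\big(h_{t-1}(y')-h_{t-1}(y)\big)_+\big/h_t(y),
\]
whose mass is at most $1$, and otherwise stay. If the current law is $f_t\gamma$, then by reversibility the density gains $\int K(y,dy')(f_{t-1}(y)-f_{t-1}(y'))=f_{t-1}(y)-f_t(y)$ at $y$. So the next law is $f_{t-1}\gamma$, and the process ends with $\gamma$ conditioned on $D$.

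\emph{The number of jumps.} Let $(Y,Y')$ be a stationary step of $K_i$, and let $f$ be a bounded probability density with respect to $\gamma$. Write $K_i=J_i^2$, where $J_i$ is the same kernel with $\sqrt{\rho_i}$ in place of $\rho_i$, and let $M$ be the point reached halfway. Reweight the joint law of $(Y,M)$ by $f(Y)$, and separately by $J_if(M)$. The relative entropy of the first measure with respect to the second is $\Ent f-\Ent J_if\le\Ent f-\Ent K_if$. By symmetry and Pinsker's inequality,
\[
\E\big(f(Y')-f(Y)\big)_+\le\E|f(Y)-J_if(M)|\le\sqrt{2(\Ent f-\Ent K_if)} .
\]
Averaging over $i$ and using~\eqref{eq:decay}, step $t$ jumps with probability at most $\sqrt{2(e_{t-1}-e_t)}$. Apply Cauchy--Schwarz to consecutive blocks of $\lceil R\rceil$ steps. The expected number of jumps is at most
\[
\sum_{j\ge0}\sqrt{2\lceil R\rceil\,e_0\exp(-j)}\le6\sqrt{R\ln(1/p)} .
\]
The number of jumps exceeds $1/\varepsilon$ times this bound with probability at most $\varepsilon$.

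\emph{The size of the jumps.} In a stationary step of $K_i$, the coefficient $\tau$ is a centered Gaussian with variance $2(1-\rho_i)/c_i\le2s^2$. Since $f_t\le1/p$, the probability that the ideal process ever makes a move larger than $\beta$ is at most $(2T/p)(n/p)^{-C_0^2/4}$. This is at most $\varepsilon$ for large $C_0$, because $T\le CC_0^2(n/p)^2$.

\emph{Sampling error.} Fix $t$ and a point $y$ with $h_t(y)>0$. Put $\alpha_l=(h_{t-1}(y_l)-h_{t-1}(y))_+$ and $\Sigma=Nh_t(y)$. The ideal jump measure is the expectation of the measure with weights $\alpha_l/\Sigma$ on the proposals. The algorithm uses weights $\hat\alpha_l/\hat\Sigma$, with the numerator and denominator of line 5. Since $\sum_l\hat\alpha_l\le\hat\Sigma$,
\[
\E\sum_l\Big|\frac{\hat\alpha_l}{\hat\Sigma}-\frac{\alpha_l}\Sigma\Big|
\le\frac{\sum_l\E|\hat\alpha_l-\alpha_l|+\E|\hat\Sigma-\Sigma|}{\Sigma}\le\frac2{\sqrt N\,h_t(y)} .
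\]
The average of this bound over $y\sim f_t\gamma$ is at most $2/(p\sqrt N)\le\varepsilon/T$. So the trajectories of the algorithm and of the ideal process can be coupled to agree with probability at least $1-2\varepsilon$. The total failure probability is at most $4\varepsilon=0.01$. \qed
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

Parts (a), (d) and (e) below are variants of the standard majority example. Part (b) shows that Theorem~\ref{thm:bits}, combined with the trivial bound $w$, is optimal up to a constant when $4\log_2(w/p)+6\le B\le w$. With $B=w$, it also shows that no $o(w)$ bound can hold for all networks and all product distributions at once.

\begin{theorem}\label{thm:lower}
Let $p\le1/4$. In all parts except (b), let $X$ be standard Gaussian and $n\ge w$.
\begin{enumerate}
\item[(a)] Some arrangement of $w$ hyperplanes has a class of probability at least $p$ which at least half of the inputs need $c\min\{w,\sqrt{w\ln(1/p)}\}$ changes to reach.
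\item[(b)] Let $4\log_2w+6\le B\le w$. For some $n$, and $X$ uniform on $\{0,1\}^n$, some classifier with $w$ units of $B$ bits has a class of probability at least $p$ which at least half of the inputs need $c\min\{w,\sqrt{wB\ln(1/p)}\}$ changes to reach.
\item[(c)] For every $W$ of rank $w$, some classifier $g(Wx)$ has two classes of probability at least $1/3$ each, whose Hamming distance is at least $c\sqrt w/\ln(2n)$.
\item[(d)] For $m\le w$, some classifier of rank at most $w$ with $m$ one-bit outputs has the following property. With probability at least $c$, giving $X$ the output of an independent copy $X'$ requires $c\sqrt{mw}$ changes.
\item[(e)] Some halfspace of probability at least $p$ requires $c\sqrt{n\ln(1/p)}/\beta$ moves of size at most $\beta$ from half of the inputs.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the standard fact that a sum of $\ell$ independent random signs is at least $s_\ell=c\min\{\ell,\sqrt{\ell\ln(1/p)}\}$ with probability at least $p$.

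(a) Take the class $\sum_{i\le w}\operatorname{sign}x_i\ge s_w$. At least half of the inputs have a nonpositive sum, and one change alters the sum by at most $2$.

(b) Let $b=\lfloor B/2\rfloor$ and $n=\lfloor wb/8\rfloor$, so that $w\le n\le w^2\le2^{B/2-3}$. Choose the entries of $W$ independently and uniformly from $\{1,\dots,2^b\}$. Consider a set $S$ of at most $w/2$ coordinates and a nonzero $z\in\{0,\pm1\}^n$ which vanishes on $S$. Condition on all the columns except one with $z_i\ne0$. For $Wz$ to lie in the span of the columns in $S$, this column must lie in a fixed affine subspace of dimension at most $w/2$. This has probability at most $2^{-bw/2}$. There are at most $4^n\le2^{bw/4}$ pairs $(S,z)$, so we can fix a matrix $W$ for which none of these events occurs.

On $\{0,1\}^n$, each linear form takes integer values between $0$ and $2^{B-3}$. Partition $\R$ into these integers and the intervals of their complement, which uses at most $2^B$ parts. Let the class consist of all $x'$ such that $Wx'=Wy$ for some $y\in\{0,1\}^n$ with $\sum_iy_i\ge(n+s_n)/2$. Suppose that $x\in\{0,1\}^n$ has $\sum_ix_i\le n/2$ and reaches such an $x'$ by changing a set $S$ of at most $w/2$ coordinates. By the choice of $W$, the vectors $x$ and $y$ agree outside $S$. Hence $|S|\ge s_n/2$.

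(c) Assume that $W$ has orthonormal rows, and let $1\le k\le w$. For a set $S$ of $k$ columns, let $P_S$ be the projection onto their span. By Gaussian concentration and a union bound, the set
\[
Q=\{y:\ |P_Sy|\le r\text{ for all }S\},\qquad r=C\sqrt{k\ln(2n)},
\]
has $\gamma(Q)\ge0.99$. Choose $v\in Q$ with $|v|\ge\sqrt w/2$, and put $\theta=v/|v|$. If $y,y'\in Q$ and $y-y'$ lies in the span of the columns in $S$, then
\[
|\langle\theta,y-y'\rangle|=|\langle P_S\theta,P_Sy-P_Sy'\rangle|\le4r^2/\sqrt w .
\]
This is less than $1/2$ for $k=\lfloor c\sqrt w/\ln(2n)\rfloor$. Let $g$ take two different labels on $Q\cap\{\langle\theta,y\rangle\ge1/4\}$ and $Q\cap\{\langle\theta,y\rangle\le-1/4\}$, and a third label elsewhere. Both sets have measure greater than $1/3$, and the two classes are at distance at least $k+1$. If the displayed value of $k$ is zero, two complementary halfspaces suffice.

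(d) Take $m$ disjoint blocks of $\ell$ coordinates, where $\ell$ is the largest odd integer not exceeding $w/m$. For each block, output whether the sum of its signs is positive. Independently for each block, with probability at least $c$ this sum is at least $\sqrt\ell/2$ for $X$ and negative for $X'$. Each such block requires $\sqrt\ell/4$ changes, and with constant probability there are at least $cm$ of them.

(e) Take the halfspace $\sum_ix_i\ge c\sqrt{n\ln(1/p)}$. One move alters the sum by at most $\beta$. \qed
\end{proof}

\section{Implications for Defenses}

It was conjectured in~\cite{SSRD} that adversarial training and additional layers cannot remove sparse adversarial examples. Under our assumptions on the input, Theorems~\ref{thm:bits} and~\ref{thm:real} give a quantitative form of this prediction. They hold for all weights and all later layers, so no training procedure can exceed their bounds while the target class keeps probability $p$.

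The same applies to a detector which sees only the first layer or later ones. It is part of $g$, so we may take as our target the inputs which receive the desired label and pass the detector. For Gaussian inputs, Theorem~\ref{thm:alg} even produces activations distributed almost like those of real members of the class.

Linear preprocessing, such as downsampling or projection onto principal components, can be regarded as a first layer. For Gaussian inputs, reducing the dimension to $w$ therefore limits the typical distance to any class of constant probability to $O(\sqrt w)$, even if the network which follows is very wide.

On the other hand, piecewise linearity alone does not force a small distance. Clipping a coordinate to $[-1,1]$ takes two ReLUs, and the sign of the sum of $n$ clipped coordinates typically withstands order $\sqrt n$ changes on uniform $\pm1$ inputs. This network escapes our improvement because its first layer has rank $n$.

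\section{Conclusions and Open Problems}

For inputs with independent coordinates and unrestricted modifications, we showed that the cost of a targeted attack is controlled by two quantities: the number of bits which the first layer retains, and the number $\log(1/p)$ of bits needed to specify the target. The cost is at most about their geometric mean, and in the worst case it is that large. We leave the following questions open.

\begin{enumerate}
\item Is the factor $\sqrt{\ln(m/p)}$ in Theorem~\ref{thm:arr} necessary? Is the dependence on $n$ in Theorem~\ref{thm:real}(b)?
\item The classifier in Theorem~\ref{thm:lower}(b) may require very large later layers. Does a ReLU network with $t$ neurons in total, evaluated exactly, admit attacks with about $\sqrt t$ changes under every product distribution?
\item Can the attack of Theorem~\ref{thm:bits} be found in polynomial time for discrete inputs?
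\end{enumerate}

\end{document}
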